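# Random Search with Gaussian Measurement Noise: False Acceptances and Optimal Convergence Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—A false acceptance is an update that increases the true loss at the current estimate. The noisy blind random search of Zhou and Spall makes a bounded expected number of them, uniformly in the loss. We determine how far its convergence rate can be improved without giving up this guarantee. The domain is the unit ball and the noise is Gaussian. Fix in advance a class of model losses that satisfies stated growth and identifiability conditions, and on which the best suboptimality gap after $N$ measurements is $N^{-\kappa+o(1)}$ with $\kappa>1/2$. If the expected number of false acceptances must be at most $m>0$ on every loss, inside the model or not, then the optimal exponent on the model is exactly $\kappa(2\kappa)^{-1/(1+m)}$. For quadratic losses it is $2^{-1/(1+m)}$. For a model of convex losses, requiring the guarantee only on convex losses replaces $m$ by $2m$. We also prove that an algorithm that is eventually monotone on every strongly convex $C^2$ loss cannot attain an exponent above $1/2$ on all the infinitely differentiable ones.

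## I. Introduction

When a search procedure tunes a working system, its current estimate is often put into service before the search ends. It then matters that updates do not make the system worse. With exact loss values, blind random search has this property automatically [1, Chap. 2]. With noisy values, it can replace the current estimate by a worse point. Averaging and thresholding are the usual defenses against such *false acceptances* [2], [3].

Zhou and Jiang [4] and Zhou and Spall [5] combine a running average with a vanishing threshold governed by a constant $c>2\sqrt2$. By [5, eq. (9)], the expected number of false acceptances is at most $\sum_{k\ge k_0}2k(k+1)^{-c^2/4}$, a finite bound that does not depend on the loss. The rate analysis in [5] rests on the resulting eventual monotonicity. Since $k$ iterations use $N\approx k^2/2$ measurements, the rates proved there for a loss with growth exponent $\gamma$ in dimension $p$ are $N^{-1/4}$, up to a logarithm, if $p\le2\gamma$, and $N^{-\gamma/(2p)}$ otherwise.

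Faster methods are known. For rules that ignore the coordinates of the candidates, the minimax exponent is $\min\{1/2,\gamma/p\}$ [6]. Methods that exploit a model reach $(s-1)/s$ on strongly convex losses of smoothness $s$ [7], [8], and $1$ on quadratics [9], but they do not control false acceptances. Monotonicity has also been studied in statistical learning [10]–[12]. For example, the expected risk of a classifier can be made monotone at an additive cost of $O(\sqrt{\log N/N})$ [12]. We know of no earlier result that determines the best rate as a function of the number of false acceptances.

Since $N$ measurements cannot resolve loss differences much below $N^{-1/2}$, one might expect a guarantee that holds for every loss to limit the exponent to $1/2$. We show that this is false for a model fixed in advance, and we find the exact limit. Assume Gaussian noise and conditions B1–B3 below, and let $\kappa>1/2$ be the optimal exponent on the model when false acceptances are unrestricted. If at most $m$ are allowed in expectation on every loss, the optimal exponent is
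$$\kappa\,(2\kappa)^{-1/(1+m)}.$$
For the photovoltaic loss of [5] with an unknown peak location, the exponents for $m=1,2,3,\dots$ are $2^{-1/2},2^{-1/3},2^{-1/4},\dots$. If every loss must have probability at least $1-\delta$ of no false acceptance at all, the exponent is $2^{-1/(1+\delta)}$. The formula also holds, with the appropriate $\kappa$, for algorithms confined to blindly sampled candidates. The limit $1/2$ does apply when the faster rate is demanded on all smooth strongly convex losses.

Several ingredients are borrowed. Randomly shifted geometric schedules come from linear search and online bidding [13], [14]. Deliberately worsening an estimate to leave room for later improvement appears in [12]. The lower bounds use a superefficiency argument in the spirit of [15], local perturbations like those in [8], [9], and a category argument of the kind used in [16].

Section II describes the algorithm. Section III gives the assumptions, the attainable rates, and the lower bounds. Section IV treats the photovoltaic and strongly convex models, and Section V concludes.

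## II. The Algorithm

Let $\Theta$ be the closed unit ball of $\mathbb R^p$, and let $\Theta_0$ be the concentric closed ball of radius $3/4$. A loss is a Borel function $L:\Theta\to\mathbb R$, and a measurement at $x$ is $L(x)+\epsilon$. Candidates $\xi_0,\xi_1,\dots$ are i.i.d. uniform on $\Theta$.

An *algorithm* chooses measurement points $x_1,x_2,\dots$ and estimates $\hat\theta_0,\hat\theta_1,\dots$ in $\Theta$. Both $x_{N+1}$ and $\hat\theta_N$ are measurable functions of the first $N$ measurements and of a random seed that includes the candidates. The algorithm is *blind* if $x_N,\hat\theta_N\in\{\xi_0,\dots,\xi_N\}$ for all $N$. The algorithm of [5], started at $\xi_0$, is blind. Unlike that algorithm, a general blind algorithm may use the coordinates of its candidates.

The suboptimality gap and the number of false acceptances are
$$G_N=L(\hat\theta_N)-\inf L,\qquad F=\#\{N:L(\hat\theta_{N+1})>L(\hat\theta_N)\}.$$
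An algorithm *attains the exponent* $\rho$ on $L$ if $N^\rho G_N\to0$ almost surely.

The following algorithm uses a model class $\mathcal M$ and a *locator*, a subroutine that approximately minimizes model losses (Assumption B2). Its parameters are $\alpha>0$, $r>1$, and integers $J\ge p$ and $n_0$. Put $d_n=2^{-\alpha n}$ and $R_n=nd_n$. Let $\mathcal D$ be a list of $2J$ unit vectors $\pm u_1,\dots,\pm u_J$, where any $p$ of $u_1,\dots,u_J$ are linearly independent.

1. **Initialization:** Set $\hat\theta_0=\xi_0$ and start a list of monitored points with $\xi_0$. Draw $U$ uniformly from $[0,1]$. The *scheduled phases* are $t_j=\lceil n_0r^{j+U}\rceil$, $j\ge0$.

2. **Exploration step (phase $n\ge n_0$):**
   - Draw $4^n$ new candidates and measure each once. In the *blind version*, let $\pi_n(x)$ be the new candidate nearest to $x$. In the *unrestricted version*, let $\pi_n(x)=x$.
   - Run the locator with accuracy $d_n$. Answer each request $x$ with the point $\pi_n(x)$ and the average of $n^24^n$ new measurements there. Call the output $c_n$.
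   - Form the *ring* $Z_n=(\pi_n(c_n+R_nu))_{u\in\mathcal D}$.
   - Add to the list the answered points, the ring, and the first new candidate. Call the resulting list $X_n$.

3. **Model check:** At each point of $X_n$, compute the average $\bar y_n$ of $n^24^n$ new measurements. The phase *passes* if some $f\in\mathcal M$, called a *witness*, satisfies $|f-\bar y_n|<2^{-n}$ on $X_n$.

4. **Acceptance step:**
   - If the phase fails, propose a minimizer of $\bar y_n$ over $X_n$. If it passes and $n=t_j$, propose an entry $z_j$ of $Z_n$, chosen uniformly and independently. Otherwise propose nothing.
   - If the proposal is $z_j$ and the most recent acceptance was that of the ring proposal $z_{j-1}$, accept it *without a test*.
   - Accept any other proposal $z$ if and only if
   $$\bar y_n(z)<\bar y_n(\text{current estimate})-2^{-n}.\tag{1}$$
   - Increase $n$ by one and return to step 2.

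By B2, $|X_n|=O(n^2)$, so $O(n^44^n)$ measurements have been used by the end of phase $n$. Steps 2 and 3 depend only on the candidates and the noise. In particular, they are independent of $U$ and of the choices of ring entries.

## III. Attainable Rates and Lower Bounds

Write $\theta^*$ for a global minimizer of $L$, and $L^*=L(\theta^*)$. Assumptions A1–A4 are those of [5], specialized to uniform candidates.

**A1** *(Separation).* For every $t>0$, the infimum of $L$ over $\|\theta-\theta^*\|\ge t$ exceeds $L^*$.

**A2** *(Noise).* The noise terms are i.i.d., centered, independent of the seed, and sub-Gaussian with known variance proxy $\sigma^2>0$.

**A3** *(Reachability).* $\mathbb P(L(\xi_0)<L^*+\eta)>0$ for every $\eta>0$.

**A4** *(Local behavior).* For some $\gamma,\mu,a>0$, we have $L(\theta)-L^*\ge\mu\|\theta-\theta^*\|^\gamma$ whenever the left side is small enough, and $\mathbb P(L(\xi_0)<L^*+\eta)\sim a\eta^{p/\gamma}$ as $\eta\to0$.

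Let $\mathcal L_1$ be the class of continuous losses satisfying A1, A3, and A4, and let $\mathcal L_2$ consist of its convex members. The model is a class $\mathcal M\subseteq\mathcal L_1$, and $\theta_f$ is the minimizer of $f\in\mathcal M$. The following conditions involve constants $\gamma>0$, $\beta\in(0,1]$, $q\in(0,1)$, and $K\ge1$.

**B1** *(Growth).* The gap is comparable to a power of the distance to the minimizer. For all $f\in\mathcal M$ and $\theta\in\Theta$, we have $\theta_f\in\Theta_0$ and
$$K^{-1}\|\theta-\theta_f\|^\gamma\le f(\theta)-f(\theta_f)\le K\|\theta-\theta_f\|^\gamma .$$

**B2** *(Locator).* A few values of accuracy about $d^{1/\beta}$ determine the minimizer to within $d$. For each $d\in(0,1/2]$, a deterministic measurable procedure makes at most $K\log(1/d)$ successive requests $x\in\Theta$, receives answers $(x',v)\in\Theta\times\mathbb R$, and returns a point of $\Theta_0$. This point is within $d$ of $\theta_f$ for every $f\in\mathcal M$ such that all the answers satisfy
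$$\|x'-x\|\le d/K,\qquad|v-f(x')|\le d^{1/\beta}/K .$$

**B3** *(Richness).* The exponent $\beta$ cannot be improved. There are losses $f_\omega\in\mathcal M$, $\omega\in\{0,1\}^{\mathbb N}$, with minimizers $\theta_\omega$, such that if $\omega$ and $\omega'$ first differ at digit $i$, then
$$\|f_\omega-f_{\omega'}\|_\infty\le Kq^i,\qquad\|\theta_\omega-\theta_{\omega'}\|\ge q^{\beta i}/K .$$

Set $\alpha_*=\beta$ for unrestricted algorithms and $\alpha_*=\min\{\beta,2/p\}$ for blind algorithms. For $m>0$ and $\lambda\in\{1,2\}$, define
$$\kappa=\frac{\gamma\alpha_*}{2},\qquad\rho_\lambda(m)=\kappa\,\max\{1,2\kappa\}^{-1/(1+\lambda m)}.\tag{2}$$
Theorems 1 and 2 hold for both kinds of algorithm, each with its own $\kappa$.

The algorithm relies on the fact that an untested acceptance can be verified later. If it was false, the model check eventually fails and untested acceptances stop. False acceptances are therefore confined to a window just before that failure, and the random schedule limits how many updates fall in the window.

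**Theorem 1 (Almost sure convergence and attainable rates).** *Suppose A2, B1, and B2 hold. Let $m>0$, $\lambda\in\{1,2\}$, and $0<\rho<\rho_\lambda(m)$. The parameters in Section II can be chosen so that:*

*(i) $\mathbb EF\le m$ for every loss if $\lambda=1$, and for every convex loss if $\lambda=2$;*

*(ii) $G_N\to0$ and $\hat\theta_N\to\theta^*$ almost surely for every loss satisfying A1 and A3;*

*(iii) the exponent $\rho$ is attained on every loss in $\mathcal M$.*

*Proof.* Choose $r>\max\{1,2\kappa\}^{1/(1+\lambda m)}$ and $\alpha<\alpha_*$ with $2r\rho<\alpha\gamma$. Then
$$W:=\max\{0,\log_r(2\kappa)-1\}<\lambda m .$$
Choose $J$ with $W(J+p-1)/J<\lambda m$. Below, $n_0$ is taken large, independently of $L$. In particular, the $t_j$ are strictly increasing and $R_n\le1/4$ for $n\ge n_0$.

**Part I: Measurement noise and candidate coverage**

Call phase $n$ *good* if all its averages are within $2^{-n-1}$ of the true loss and $\|\pi_n(x)-x\|\le d_n/K$ on $\Theta$. Otherwise call it *bad*.

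Each of the $O(n^2)$ averages uses new measurements at a point already chosen. By A2, it violates the bound with probability at most $2\exp(-n^2/(8\sigma^2))$. For the blind version, cover $\Theta$ by $O(d_n^{-p})$ balls of radius $d_n/(2K)$ centered in $\Theta$. Each ball misses all the new candidates with probability at most $\exp(-4^n(d_n/(4K))^p)$, and $\alpha p<2$.

Let $T_0$ be the last bad phase, with $T_0=0$ if there is none. These bounds give
$$\mathbb ET_0\le\sum_{n\ge n_0}n\,\mathbb P(\text{phase }n\text{ is bad})\to0\qquad(n_0\to\infty),$$
uniformly in $L$. In a good phase, an acceptance by test (1) lowers the true loss.

**Part II: A passing check locates earlier rings**

Suppose a phase $n>T_0$ passes with witness $f$. Then $|f-L|\le2\cdot2^{-n}$ on $X_n$. Consider a phase $i$ with $T_0<i\le n$. Its answered points belong to $X_n$, so its answered values differ from $f$ by at most $3\cdot2^{-i}$. This is at most $d_i^{1/\beta}/K$ because $\alpha<\beta$.

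B2 gives $\|c_i-\theta_f\|\le d_i$. Hence the entry $z$ of $Z_i$ with direction $u$ satisfies
$$\|z-\theta_f-R_iu\|\le2d_i,\qquad R_i/2\le\|z-\theta_f\|\le2R_i.\tag{3}$$

**Part III: False acceptances lie in one window**

Let $T\le\infty$ be the supremum of the passing phases, with $T=0$ if there is none. Consider an untested move from $z_j$ to $z_{j+1}$, where $i=t_j>T_0$ and $l=t_{j+1}$. Since $l\ge r(i-1)$, the ratio $R_l/R_i$ is uniformly small for large $n_0$.

If some phase $n\ge\max\{l,\alpha\gamma i\}$ passes, then B1 and (3) give
$$L(z_j)-L(z_{j+1})\ge K^{-1}(R_i/2)^\gamma-K(2R_l)^\gamma-4\cdot2^{-n}\ge4d_i^\gamma-4\cdot2^{-n}\ge0 .$$
Phase $l$ passes, so the move can be false only if $l\le T<\alpha\gamma i$. Since $\alpha\gamma<2\kappa$, for large $n_0$ this implies
$$T/(2\kappa)<n_0r^{j+U}\le T/r.\tag{4}$$

The variable $T$ is determined by steps 2 and 3, so it is independent of $U$. Given $T$, condition (4) confines $j+U$ to an interval of length at most $W$. The expected number of $j$ satisfying (4) is therefore at most $W$.

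Every other false acceptance is either tested in a bad phase or untested with $t_j\le T_0$. There are at most $2T_0$ of these. Thus $\mathbb EF\le W+2\mathbb ET_0$, which proves (i) for $\lambda=1$.

**Part IV: Convex losses**

By linear independence and compactness, there is a $\zeta>0$ such that, for every unit vector $w$, at most $p-1$ of $u_1,\dots,u_J$ satisfy $|\langle u,w\rangle|\le\zeta$. Consequently, at most $J+p-1$ entries of $\mathcal D$ satisfy $\langle u,w\rangle\le\zeta$.

Regard every $z_j$ as drawn, whether or not it is proposed. Condition on steps 2 and 3, on $U$, and on $z_{j+1}$. Suppose that $i=t_j>T_0$, that $l=t_{j+1}$ passes, and that (4) holds. The direction $u$ of $z_j$ is still uniform on $\mathcal D$, and (3) gives
$$\|z_j-z_{j+1}-R_iu\|\le2d_i+2R_l\le\zeta R_i .$$

If $L$ is convex, then $\{L<L(z_{j+1})\}$ is a convex set that excludes $z_{j+1}$. It lies in a half-space $\langle\theta-z_{j+1},w\rangle\le0$ with $\|w\|=1$. Thus $L(z_j)<L(z_{j+1})$ requires $\langle u,w\rangle\le\zeta$. It follows that
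$$\mathbb EF\le W\,\frac{J+p-1}{2J}+2\mathbb ET_0,$$
which proves (i) for $\lambda=2$.

**Part V: Convergence and rate**

The list gains an independent uniform candidate in every phase. By A3, $\min_{X_n}L\to L^*$ almost surely. If $T<\infty$, every late phase ends with an estimate whose loss is at most $\min_{X_n}L+2\cdot2^{-n}$. Hence $G_N\to0$.

Suppose $T=\infty$. Then every phase $i>T_0$ passes, because a witness for a phase $n\ge i+3$ is also a witness for phase $i$. For $z\in Z_i$ and $n\ge i$, Part II gives
$$L(z)\le\min_{X_n}L+K(2R_i)^\gamma+4\cdot2^{-n}.$$
Letting $n\to\infty$ yields $L(z)-L^*\le K(2R_i)^\gamma$.

If some $z_j$ with $t_j>T_0$ is accepted, then so are all later ones. While $z_j$ is the estimate,
$$G_N\le K(2t_j)^\gamma2^{-\alpha\gamma t_j},\qquad N=O(t_j^4\,4^{rt_j}).$$
Since $2r\rho<\alpha\gamma$, we obtain $N^\rho G_N\to0$. If no such $z_j$ is accepted, the estimate is eventually constant. The rejections by (1) then bound its loss by $L(z_j)+2\cdot2^{-t_j}\to L^*$, so $G_N=0$ eventually.

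Together with A1, this proves (ii). If $L\in\mathcal M$, every good phase passes, so $T=\infty$ and (iii) follows. ∎

The next theorem shows that no algorithm does better, even if the guarantee is required only on continuous losses satisfying the assumptions of [5]. Subscripts on $\mathbb P$ and $\mathbb E$ indicate the true loss.

**Theorem 2 (Lower bound).** *Suppose the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and B1 and B3 hold. Let $m>0$, $\lambda\in\{1,2\}$, and $\mathcal M\subseteq\mathcal L_\lambda$. If an algorithm attains an exponent $\rho>\rho_\lambda(m)$ on every loss in $\mathcal M$, then*
$$\mathbb E_LF>m\quad\text{for some }L\in\mathcal L_\lambda .$$
*If moreover $\lambda=1$ and $m<1$, then $\mathbb P_L(F\ge1)>m$ for some $L\in\mathcal L_1$.*

Under the hypotheses of both theorems, $\rho_\lambda(m)$ is the supremum of the exponents attainable on $\mathcal M$ subject to $\mathbb EF\le m$ on $\mathcal L_\lambda$. We call it the *optimal exponent*. Since $\mathbb P(F\ge1)\le\mathbb EF$, the optimal exponent subject to $\mathbb P(F\ge1)\le\delta$ on $\mathcal L_1$ is $\rho_1(\delta)$, for $0<\delta<1$.

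*Proof.*

**Part I: Change of measure**

Suppose $\|f-g\|_\infty\le\eta$. The likelihood ratio of $\mathbb P_f$ to $\mathbb P_g$, for the seed and the first $N$ measurements, is a product of $N$ Gaussian factors. Under $\mathbb P_g$, the $i$th factor has conditional second moment $\exp([f(x_i)-g(x_i)]^2/\sigma^2)$. By the Cauchy–Schwarz inequality, every event $A$ determined by these data satisfies
$$\mathbb P_f(A)^2\le e^{N\eta^2/\sigma^2}\,\mathbb P_g(A),\qquad|\mathbb P_f(A)-\mathbb P_g(A)|^2\le e^{N\eta^2/\sigma^2}-1.\tag{5}$$

**Part II: One model loss is difficult at all scales**

We show that some $f\in\mathcal M$ satisfies
$$\mathbb P_f(G_N\le N^{-\kappa'})\to0\quad\text{along }N=2^n,\quad\text{for every }\kappa'>\kappa.\tag{6}$$

Let the digits of $\omega$ be independent and fair. Fix $\beta'>\beta$ and put $A_\omega=\{\|\hat\theta_N-\theta_\omega\|\le N^{-\beta'/2}\}$. Let $i$ and $l$ be the least positive integers with $q^i\le N^{-1/2}$ and $q^{\beta l}/K\le2N^{-\beta'/2}$. For large $N$, the difference $l-i$ is at least a positive multiple of $\log N$.

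Obtain $\bar\omega$ from $\omega$ by setting digits $i,i+1,\dots$ to zero. By B3 and (5),
$$\mathbb P_{f_\omega}(A_\omega)^2\le e^{K^2/\sigma^2}\,\mathbb P_{f_{\bar\omega}}(A_\omega).$$
For a fixed value of $\hat\theta_N$, all $\omega$ for which $A_\omega$ holds share their first $l-1$ digits, by B3. Given $\bar\omega$, this set of $\omega$ has probability at most $2^{-(l-i)}$. Therefore
$$\int\mathbb P_{f_\omega}(A_\omega)^2\,d\omega\le e^{K^2/\sigma^2}\,2^{-(l-i)}.$$

This bound is summable along $N=2^n$. Hence, for almost every $\omega$, $\mathbb P_{f_\omega}(A_\omega)\to0$ along that sequence for all rational $\beta'>\beta$. By B1, such an $f_\omega$ satisfies the limit in (6) for every $\kappa'>\gamma\beta/2$.

For a blind algorithm, a union bound over the candidates also gives
$$\mathbb P_f(G_N\le N^{-\kappa'})\le(N+1)(KN^{-\kappa'})^{p/\gamma},$$
which tends to zero for $\kappa'>\gamma/p$. This proves (6).

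Fix this $f$. By (6), $\rho\le\kappa$. Since $\rho>\rho_\lambda(m)$, it follows from (2) that $1/2<\rho\le\kappa$ and $\log(2\rho)>\lambda m\log(\kappa/\rho)$.

**Part III: Counting moves that cannot be verified**

Let $k,l$ be any positive integers with
$$l\log(\kappa/\rho)<k\log(2\rho).\tag{7}$$
Choose $w>1$ with $w^k>\kappa/\rho$ and $w^l<2\rho$. Set $N_i=2^{\lceil w^i\rceil}$ and $\eta_i=N_i^{-\rho}$. Then
$$N_{i+l}\,\eta_i^2\le2N_i^{w^l-2\rho}\to0,\qquad\mathbb P_f(G_N\le\eta_i\text{ for all }N\ge N_i)\to1.\tag{8}$$

Call $N$ a *descent* if $f(\hat\theta_{N+1})<f(\hat\theta_N)$. Call $[N_i,N_{i+1})$ *cell* $i$, and call a cell *active* if it contains a descent. Take $\kappa<\kappa'<w^k\rho$. By (6) and (8), with $\mathbb P_f$-probability tending to one,
$$G_{N_{i+k}}\le N_{i+k}^{-\rho}<N_i^{-\kappa'}<G_{N_i}.$$
On this event, one of the cells $i,\dots,i+k-1$ is active.

Write $l=kl_1+l_2$ with $l_1\ge0$ and $1\le l_2\le k$. Let $D_i$ count the descents in $[N_i,N_{i+l})$. We claim that
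$$\limsup_{i\to\infty}\mathbb E_f\min\{D_i,l_1+1\}\ge l/k.\tag{9}$$

For $0\le t<k$, let $\nu_i(t)$ be the probability that cell $i$ is active and the preceding $t$ cells are not. For $h\le k$, the probability that one of the cells $i,\dots,i+h-1$ is active equals $\sum_{t<h}\nu_{i+t}(t)$. Along a subsequence, the Cesàro means in $i$ of $\nu_i(t)$ converge to limits $\bar\nu(t)$ for all $t<k$. These limits are nonincreasing in $t$, and the case $h=k$ shows that they sum to one. Hence $\sum_{t<l_2}\bar\nu(t)\ge l_2/k$.

The probability of a descent in the first $l_2$ cells of $[N_i,N_{i+l})$ therefore has upper limit at least $l_2/k$. The remaining $kl_1$ cells contain at least $l_1$ descents with probability tending to one. This proves (9).

**Part IV: Turning descents into false acceptances**

Put $\eta=\eta_i$, $f^*=f(\theta_f)$, and $S=\{f\le f^*+\eta\}$. For large $i$, B1 places $\{f\le f^*+2\eta\}$ in the interior of $\Theta$. With $u$ a unit vector, define
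$$g(\theta)=\begin{cases}2f^*+4\eta-f(\theta),&\lambda=1,\\ f^*+3\eta+\eta\langle\theta,u\rangle,&\lambda=2,\end{cases}\qquad L^0=\max\{f,g\}.$$
In both cases, $L^0=g$ on the open neighborhood $\{f<f^*+2\eta\}$ of $S$.

There is an interior point $x$ with $L^0(x)<\min_SL^0$. For $\lambda=1$, take $f(x)=f^*+2\eta$. For $\lambda=2$, move slightly in the direction $-u$ from a minimizer of $g$ over $S$. Choose $\ell$ and $b>0$ with $L^0(x)<\ell<\ell+4b<\min_SL^0$, and set
$$L(\theta)=\max\{L^0(\theta),\ \ell+b\|\theta-x\|^2\}.$$
This loss dominates the displayed quadratic and equals it near $x$, so it satisfies A1, A3, and A4. For $\lambda=2$, it is a maximum of convex functions. Thus $L\in\mathcal L_\lambda$. Moreover, $L=g$ on $S$ and $\|L-f\|_\infty\le4\eta$.

Let $Y$ be the number of $N\in[N_i,N_{i+l})$ with $L(\hat\theta_{N+1})>L(\hat\theta_N)$, truncated at $l_1+1$. By (8), with $\mathbb P_f$-probability tending to one, all the estimates involved lie in $S$. On that event, every descent increases $L$ if $\lambda=1$. If $\lambda=2$, each descent increases $L$ for half of the directions $u$, and we average over $u$.

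In either case, $L$ can be chosen so that
$$\mathbb E_fY\ge\lambda^{-1}\,\mathbb E_f\min\{D_i,l_1+1\}-o(1).$$
By (5) and (8), $\mathbb E_LY-\mathbb E_fY\to0$, uniformly in $u$. When $L$ is the true loss, $Y\le\min\{F,l_1+1\}$. Hence (9) gives
$$\sup_{L\in\mathcal L_\lambda}\mathbb E_L\min\{F,l_1+1\}\ge\frac{l}{\lambda k}.$$

By the end of Part II, (7) can be satisfied with $l/k>\lambda m$. This proves the first assertion. If $\lambda=1$ and $m<1$, we can also take $l<k$. Then $l_1=0$, which proves the second. ∎

Theorem 1 needs a model with uniform constants. The next result shows that smoothness alone is not enough, even if the guarantee is weakened to the eventual monotonicity used in [5]. Let $\mathcal C\subset\mathcal L_2$ be the class of $C^2$ losses with $I\preceq\nabla^2L\preceq3I$ and minimizer in $\Theta_0$.

**Theorem 3 (Eventual monotonicity).** *Suppose the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and an algorithm has $F<\infty$ almost surely for every $L\in\mathcal C$. For each $\rho>1/2$, there is a $C^\infty$ loss in $\mathcal C$, exactly quadratic near its minimizer, on which the algorithm does not attain $\rho$.*

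Section IV-B shows that the value $1/2$ is sharp. It also shows that, without the monotonicity requirement, every exponent below $1$ is attainable on all $C^\infty$ members of $\mathcal C$.

*Proof.*

**Part I: Moving the minimizer**

Fix a $C^\infty$ function $\chi$ that equals one on $\|x\|\le1/2$ and vanishes on $\|x\|\ge1$. Define
$$\psi_{c,h,v}(\theta)=-2\langle v,\theta-c\rangle\,\chi\bigl((\theta-c)/h\bigr).\tag{10}$$
Its derivatives of order $j\ge0$ are $O(\|v\|h^{1-j})$. For $j\ge2$, they vanish outside the shell $h/2\le\|\theta-c\|\le h$. On $\|\theta-c\|\le h/2$, adding $\psi_{c,h,v}$ turns $\|\theta-c\|^2$ into $\|\theta-c-v\|^2$ plus a constant.

Let $\mathcal Q$ consist of the $C^\infty$ losses $f$ with $\max_\Theta\|\nabla^2f-2I\|<1$ that equal $\|\theta-c\|^2$ plus a constant near some point $c$ with $\|c\|<3/4$. This point is the minimizer of $f$. If $h$ and $\|v\|/h$ are small, then $f+\psi_{c,h,v}\in\mathcal Q$, and its $C^2$ distance from $f$ is $O(\|v\|/h)$. The $C^2$ closure $\overline{\mathcal Q}$ is a complete metric space contained in $\mathcal C$.

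Suppose the algorithm attains some $\rho\in(1/2,1)$ on all of $\mathcal Q$. Fix an integer $k$ with $\log(1/\rho)<k\log(2\rho)$, and define
$$O_M=\Bigl\{L\in\overline{\mathcal Q}:\ \mathbb P_L(\text{a false acceptance occurs at some }N\ge M)>\frac1{4pk}\Bigr\}.$$

**Part II: Each $O_M$ is dense**

Take $f_0\in\mathcal Q$ with minimizer $c_0$, a unit vector $u$, and a small $h_0>0$. For sufficiently small $b>0$, the losses
$$f_\omega=f_0+\psi_{c_0,h_0,v_\omega},\qquad v_\omega=b\sum_i\omega_i3^{-i}u,$$
lie in $\mathcal Q$ and in any prescribed neighborhood of $f_0$. They satisfy B1 and B3 with $\gamma=2$, $\beta=1$, and $q=1/3$.

Apply the arguments for (6)–(9) to this family, with $\kappa=1$ and $l=1$. They give a member $f$, with minimizer $c$, for which (8) holds and
$$\limsup_{i\to\infty}\mathbb P_f(\text{cell }i\text{ is active})\ge1/k .$$
By (8) and strong convexity, with probability tending to one all estimates from time $N_i$ on lie within $\sqrt{2\eta_i}$ of $c$.

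Let $v$ range over the $2p$ vectors of length $2\sqrt{p\eta_i}$ along the coordinate axes. Put $h=\|v\|\log N_i$ and $L_v=f+\psi_{c,h,v}$. For large $i$, each $L_v$ lies in $\mathcal Q$, and
$$\|L_v-f\|_{C^2}=O(1/\log N_i),\qquad\|L_v-f\|_\infty=O(\eta_i\log N_i).$$
For distinct $z,z'$ within $\sqrt{2\eta_i}$ of $c$,
$$L_v(z')-L_v(z)=\langle z'-z,\,z+z'-2c\rangle-2\langle z'-z,v\rangle .$$
For at least one $v$, this is at least $(4-2\sqrt2)\sqrt{\eta_i}\,\|z'-z\|>0$.

Thus, along a subsequence of $i$, there is a choice of $v$ for which a move in cell $i$ increases $L_v$ with $\mathbb P_f$-probability at least $1/(2pk)-o(1)$. By (5) and the polynomial decay in (8), the same holds under $\mathbb P_{L_v}$. Hence $L_v\in O_M$ for arbitrarily large $i$, which proves density.

**Part III: Infinitely many false acceptances**

Let $L\in O_M$. There are $M'<\infty$ and $t>0$ such that, with probability greater than $1/(4pk)$, some move at a time in $[M,M']$ increases $L$ by more than $t$. Such a move also increases every loss within uniform distance $t/2$ of $L$. By (5), $O_M$ is therefore open.

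Baire's theorem gives an $L\in\bigcap_MO_M$. This loss belongs to $\mathcal C$ and satisfies $\mathbb P_L(F=\infty)\ge1/(4pk)$, a contradiction. ∎

## IV. Examples

We verify B1–B3 for the photovoltaic model and for strongly convex losses. The noise is Gaussian throughout.

### A. Photovoltaic example

*Model and objective.* The photovoltaic loss of [5, Sec. IV-B], with its peak location treated as unknown, belongs to the family
$$f_\phi(\theta)=\min\{\|\theta-\phi\|^2,\ \tfrac14+\|\theta+\phi\|^2\},\qquad\phi\in\Theta_0 .$$

*Assumption checks.* We have $\|\theta-\phi\|^2/16\le f_\phi(\theta)\le\|\theta-\phi\|^2$, with equality on the right near $\phi$. Hence $f_\phi\in\mathcal L_1$, and B1 holds with $\gamma=2$.

For $\|\theta\|\le1/12$, the first branch attains the minimum. With $e_i$ the coordinate vectors,
$$f_\phi(e_i/12)-f_\phi(0)=\tfrac1{144}-\tfrac16\phi_i .$$
Each $f_\phi$ is $4$-Lipschitz. Requests at these $p+1$ points therefore determine $\phi$ to within $O(d/K)$. Projecting onto $\Theta_0$ and taking $K$ large gives B2 with $\beta=1$.

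Finally, $\|f_\phi-f_{\phi'}\|_\infty\le4\|\phi-\phi'\|$. The points $\phi_\omega=\sum_i\omega_i3^{-i}e_1$ give B3 with $q=1/3$.

*Optimal exponents.* We obtain $\kappa=1$ for unrestricted algorithms and $\kappa=\min\{1,2/p\}$ for blind algorithms. The table evaluates (2).

| Algorithms | $\rho_1(m)$ | $m=0.05$ | $m=1$ | $m=9$ |
|---|---|---|---|---|
| Unrestricted, any $p$; blind, $p\le2$ | $2^{-1/(1+m)}$ | 0.517 | 0.707 | 0.933 |
| Blind, $p=3$ | $\frac23\left(\frac34\right)^{1/(1+m)}$ | 0.507 | 0.577 | 0.648 |
| Blind, $p\ge4$ | $2/p$ | $2/p$ | $2/p$ | $2/p$ |

The corresponding exponents in [5] are $1/4$ for $p\le4$ and $1/p$ for $p>4$. For blind search on this model, allowing more false acceptances raises the exponent exactly when $p<2\gamma=4$. This boundary is the one that separates the two regimes of [5].

### B. Strongly convex losses

*Model and objective.* Fix $H>0$. For an integer $s\ge3$, let $\mathcal M_s$ consist of the losses in $\mathcal C$ whose partial derivatives of order $s-1$ are $H$-Lipschitz. Put $\mathcal M_2=\mathcal C$. B1 holds with $\gamma=2$. We check B2 for $s\ge2$ and B3 for $s\ge3$, with $\beta=(s-1)/s$.

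*Assumption checks.* Fix a finite set $P$ in the ball of radius $1/4$ on which interpolation by polynomials of degree at most $s-1$ is uniquely solvable. Put $h=bd^{1/(s-1)}$ with $0<b\le1$. At $x\in\Theta_0$, request the points $x+hP$, interpolate the answers, and take the gradient of the interpolant at $x$.

The requested points are displaced by at most $d/K\le h/(bK)$. For large $K$, the rescaled interpolation systems therefore have uniformly bounded inverses. By Taylor's theorem, the gradient error is
$$O\!\left(h^{s-1}+\frac{d^{s/(s-1)}}{Kh}\right)=O\!\left(b^{s-1}+\frac1{bK}\right)d .$$
Taking $b$ small and then $K$ large makes this at most $d/2$.

The map $x\mapsto x-\nabla f(x)/2$, followed by projection onto $\Theta_0$, is a $1/2$-contraction with fixed point $\theta_f$. With the estimated gradient, each step adds an error of at most $d/4$. After $\lceil\log_2(2/d)\rceil$ steps from the origin, the iterate is within $d$ of $\theta_f$. This proves B2.

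For B3, take a new small constant $b>0$. Put $h_i=8^{-i}$, $v_i=\omega_ibh_i^{s-1}e_1$, and $c_i=v_1+\dots+v_{i-1}$. Using (10), define
$$f_\omega(\theta)=\|\theta\|^2+\sum_{i\ge1}\psi_{c_i,h_i,v_i}(\theta).$$
Each term is supported strictly inside the ball on which the preceding term is affine, so the shells are disjoint. The partial sums thus have Hessians within $O(b)$ of $2I$ and derivatives of order $s$ bounded by $O(b)$. The $i$th partial sum is minimized at $c_{i+1}$.

The series converges in $C^{s-1}$, so $f_\omega\in\mathcal M_s$ and $\theta_\omega=\sum_iv_i$. If two sequences first differ at digit $i$, their losses differ by $O(h_i^s)$ and their minimizers by at least $bh_i^{s-1}/2$. This is B3 with $q=8^{-s}$.

For the quadratics in $\mathcal C$, use degree-two interpolation with $h=1$. There is no Taylor remainder, so B2 holds with $\beta=1$. The losses $\|\theta-\phi_\omega\|^2$ give B3.

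*Optimal exponents.* For unrestricted algorithms and $s\ge3$, Theorems 1 and 2 give
$$\rho_\lambda(m)=\frac{s-1}{s}\left(\frac{s}{2s-2}\right)^{1/(1+\lambda m)}\ \text{on }\mathcal M_s,\qquad\rho_\lambda(m)=2^{-1/(1+\lambda m)}\ \text{on the quadratics in }\mathcal C .$$

For $s=2$, Theorem 1 attains any exponent below $1/2$ on all of $\mathcal C$, with $\mathbb EF$ as small as desired. Thus Theorem 3 is sharp.

On a $C^\infty$ member of $\mathcal C$, the locator for any fixed $s$ has error $O(d)$, with a constant depending on the loss. Reporting its output after every phase therefore attains any prescribed exponent below $(s-1)/s$, in agreement with [7]. On this class, eventual monotonicity lowers the optimal exponent from $1$ to $1/2$.

## V. Conclusions

For Gaussian noise and a fixed model satisfying B1–B3, formula (2) gives the best convergence exponent compatible with a uniform bound on the expected number of false acceptances. When $\kappa>1/2$, every positive allowance permits an exponent above $1/2$, and every finite allowance keeps it below $\kappa$. On the class of all smooth losses in $\mathcal C$, eventual monotonicity throughout $\mathcal C$ already limits the exponent to $1/2$.

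These results concern exponents only. We have not determined the lower-order factors at the boundary $\rho=\rho_\lambda(m)$. The algorithm is designed to establish attainability, and we make no claim about its performance at moderate budgets or the computational cost of its model check.
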